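# Memory Requirements of Convex Linear Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dvijotham, Theodorou, Todorov and Fazel made static feedback design convex by perturbing the finite-horizon LEQG problem. The perturbation makes controller memory useful even when the whole state is measured. We ask how much memory a linear controller needs to come within a factor $1+\epsilon$ of the best linear controller with unlimited memory. For one controller with unconstrained gains, $O(n\log^2(nT/\epsilon))$ states suffice in every feasible instance with $n$ plant states and horizon $T$. The constant is absolute, and the plant may be time-varying, unstable, underactuated and partially observed. A time-invariant example needs $\Omega(n\log^2(1/\epsilon))$ states for small $\epsilon$ and $T\ge1/\epsilon$. Under decentralization the upper bound fails. There are two-state, time-varying instances in which two stations need $\Omega(T)$ states for $\epsilon$ of order $T^{-4}$, and three stations need $\Omega(T)$ states for $\epsilon=1/2$.

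## I. INTRODUCTION

Classical Linear Exponential Quadratic Gaussian (LEQG) control needs little memory. Static feedback is optimal when the state is measured [Jac73], and a controller with as many states as the plant is optimal under partial observation [Whi81]. In [DTTF13], the authors reweight the trajectory distribution so that its inverse covariance is affine in the feedback gains. Design then stays convex under arbitrary convex constraints on the gains. They treat static state feedback only. The inverse covariance is still affine if the input depends on all past measurements, but the reweighted distribution must be normalized, and the normalization couples all time steps. This leads to our question: how many controller states does the perturbed problem need?

The closest results come from differential privacy. For a fully actuated, fully observed plant and a small quadratic cost, the problem is to leading order the minimization of $\operatorname{tr}(QX^{-1})$ over positive definite $X$ with prescribed diagonal blocks. This is the program for optimal Gaussian matrix mechanisms [YYZH16]. For prefix sums, [DMP⁺24] obtains near-optimal maximum error with $O(\log^2T)$ buffers by rational approximation of a square root. In [AP25], binning gives near-optimal mean and maximum error with $O(\sqrt T\log T)$ buffers, and [AY25] shows that applying the square root exactly takes linear space. These guarantees rest on an explicit factorization of a particular matrix. In control, [KHMH24] finds non-rational optimal controllers for a distributionally robust problem and approximates them by convex programming.

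We have no formula for the optimizer of a general underactuated or partially observed instance. Instead we show that, after a small regularization, the optimality conditions give a Stein equation with a low-rank right-hand side for every past-to-future block of the normalized controller. Solutions of such equations have rapidly decaying singular values [BT17], a fact applied to off-diagonal blocks of other matrices in [BMR17]. The result is a bound on controller order that does not involve the plant matrices or the cost. Our lower bound for one controller follows the pattern of Newman's theorem on rational approximation of $|x|$ [New64]. We know of no earlier bounds on controller order for this problem.

Section II states the problem, and section III proves the bounds for one controller. Section IV treats distributed control, section V summarizes the construction, and section VI lists open questions.

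## II. PROBLEM FORMULATION

### A. Notation

Vectors and matrices are split into blocks indexed by time $1\le t\le T$. We put $N=nT$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_i$ are in decreasing order. All constants in $O(\cdot)$ are absolute.

A *cut* at time $j$ splits the indices into the past $p=\{t\le j\}$ and the future $f=\{t>j\}$. The *width* of a matrix $M$ is the largest rank of $M_{fp}$ or $M_{pf}$ over all cuts. Width is subadditive under sums and products. If $X$ is positive definite, or invertible and block lower triangular, then

$$(X^{-1})_{fp}=-(X^{-1})_{ff}\,X_{fp}\,(X_{pp})^{-1}.\tag{1}$$

So such a matrix has the same width as its inverse. A positive definite matrix also has the same width as its block triangular Cholesky factors.

### B. Problem

The plant is

$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad y_t=C_tx_t,\qquad 1\le t<T,$$

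where $x_t\in\mathbb R^n$. The vectors $x_1\sim\mathcal N(0,S_1^{-1})$ and $\omega_t\sim\mathcal N(0,S_{t+1}^{-1})$ are independent, with $S_t\succ0$. A controller is a block lower triangular matrix $K$, acting by $\mathbf u=K\mathbf y$. Its *order* is the least $d$ for which it can be written as

$$m_{t+1}=\hat A_tm_t+\hat B_ty_t,\qquad u_t=\hat C_tm_t+\hat D_ty_t,\qquad m_1=0,\quad m_t\in\mathbb R^d.$$

The order of $K$ equals its width [DV98]. The setting of [DTTF13] is $C_t=I$ and $d=0$.

Following that paper, we multiply the trajectory density $P_K$ by

$$R_K=\exp\Big(\tfrac12\sum_tu_t^\top B_t^\top S_{t+1}B_tu_t\Big)$$

and renormalize. Let $\xi_1=x_1$ and $\xi_{t+1}=x_{t+1}-A_tx_t$. Define $(\mathbf U\mathbf x)_t=B_t^\top S_{t+1}\xi_{t+1}$ and $(\mathbf C\mathbf x)_t=C_tx_t$. The resulting law $P_K\otimes R_K$ has inverse covariance

$$\mathcal L(K)=\mathcal L(0)-\mathbf U^\top K\mathbf C-\mathbf C^\top K^\top\mathbf U,\qquad \mathbf x^\top\mathcal L(0)\mathbf x=\sum_t\xi_t^\top S_t\xi_t .$$

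The cost is $J(\mathbf x)=\exp(\frac12\mathbf x^\top Q\mathbf x+q^\top\mathbf x)$, with $Q\succeq0$ block tridiagonal and $q\in\mathbb R^N$. We minimize $F=2\log\mathbb E_{P_K\otimes R_K}[J]$, that is,

$$F(K)=\log\det\mathcal L(K)-\log\det(\mathcal L(K)-Q)+q^\top(\mathcal L(K)-Q)^{-1}q.\tag{2}$$

A controller is *feasible* if $\mathcal L(K)\succ Q$. Otherwise $F(K)=\infty$. The right side of (2) is nonnegative and decreasing in $\mathcal L$, and it is convex in $\mathcal L$ [DTTF13, Theorem 2]. Let $F^\star$ be the infimum over controllers of all orders. We call $K$ *$\epsilon$-optimal* if $F(K)\le(1+\epsilon)F^\star$.

### C. Interpretation of the Model

The matrix $\mathcal L(K)$ is at most the true inverse covariance, so $F(K)$ bounds the unperturbed cost $2\log\mathbb E_{P_K}[J]$ from above. Memory can lower this bound by an unbounded factor.

For example, take the scalar plant $x_{t+1}=u_t+\omega_t$ with unit variances, $y_t=x_t$ and $J=\exp(\sum_tx_t)$. Then $F=\mathbf 1^\top\mathcal L^{-1}\mathbf 1$. Under static feedback, $\mathcal L$ is tridiagonal with unit diagonal. Positivity on the alternating vector gives $\mathbf 1^\top\mathcal L\mathbf 1<2T$, so $F>T/2$. The order-one controller $u_t=-\rho(x_1+\dots+x_t)$ has $F=T/(1+\rho(T-1))$, which tends to $1$ as $\rho\uparrow1$.

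## III. MAIN TECHNICAL RESULTS

**Theorem 1:** There is an absolute constant $c_1$ with the following property. If some controller is feasible and $0<\epsilon\le1$, then there is an $\epsilon$-optimal controller of order at most $c_1n\log^2(2nT/\epsilon)$.

*Proof:* We may assume $(Q,q)\ne0$. Deleting redundant inputs and outputs makes each $B_t$ injective and each $C_t$ surjective. Their dimensions may then vary with $t$, and we regard $u_T$ and $y_T$ as empty. The matrices $\mathbf U$ and $\mathbf C$, and the blocks $\mathbf U_{ff}$ and $\mathbf C_{pp}$ at any cut, are now surjective.

*Step 1: a reference controller of order at most $n$.* Put $Z(K)=\mathcal L(K)-Q$. In the coordinates $\xi$, the matrix $\mathcal L(K)$ has fixed diagonal blocks $S_t$, and its strictly lower part determines $K$. Hence the feasible set is bounded, and $\log\det Z(K)$ has a maximizer $K^0$. Write $Z_0=Z(K^0)$. Stationarity says that

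$$\mathbf UZ_0^{-1}\mathbf C^\top\ \text{is strictly block upper triangular.}\tag{3}$$

Fix a cut. Since $\mathbf U$ is block upper bidiagonal and $\mathbf C$ is block diagonal, $(Z_0)_{fp}+\mathbf U_{ff}^\top K^0_{fp}\mathbf C_{pp}$ is supported on its first block row. It therefore has rank at most $n$. By (3), $\mathbf U_{ff}(Z_0^{-1})_{fp}\mathbf C_{pp}^\top=0$. Substituting (1) shows that

$$\big[\mathbf U_{ff}(Z_0^{-1})_{ff}\mathbf U_{ff}^\top\big]\,K^0_{fp}\,\big[\mathbf C_{pp}((Z_0)_{pp})^{-1}\mathbf C_{pp}^\top\big]$$

has rank at most $n$. Both brackets are invertible, so $K^0$ has width at most $n$.

*Step 2: normalization.* Choose invertible block lower triangular $\Gamma,\alpha,\beta$ with

$$Z_0=\Gamma^\top\Gamma,\qquad\mathbf UZ_0^{-1}\mathbf U^\top=\alpha^\top\alpha,\qquad\mathbf CZ_0^{-1}\mathbf C^\top=\beta\beta^\top .$$

Put

$$V=\Gamma^{-\top}\mathbf U^\top\alpha^{-1},\quad W=\beta^{-1}\mathbf C\Gamma^{-1},\quad\tilde Q=\Gamma^{-\top}Q\Gamma^{-1},\quad\tilde q=\Gamma^{-\top}q .$$

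By Step 1 and section II-A, the matrices $\alpha^{-1},\beta^{-1},V,W,\tilde Q$ have width $O(n)$. Also $V^\top V=I$, $WW^\top=I$, and $W$ is block lower triangular. By (3), $WV$ is strictly block lower triangular.

The variable $D=\alpha(K-K^0)\beta$ ranges over all block lower triangular matrices. In terms of it,

$$Y:=\Gamma^{-\top}Z(K)\Gamma^{-1}=I-VDW-(VDW)^\top,\tag{4}$$

and the objective is

$$F(Y)=\sum_i\log(1+\lambda_i)+\tilde q^\top Y^{-1}\tilde q,$$

where $\lambda_i\ge0$ are the eigenvalues of $Y^{-1}\tilde Q$.

Since $DWV$ is strictly block lower triangular, $VDW$ and its square have trace zero. Thus every feasible $Y$ has $\operatorname{tr}Y=N$ and $2\|D\|_F^2=\|Y-I\|_F^2\le N^2$. In particular,

$$Y\preceq NI,\qquad\|D\|\le N,\qquad F^\star\ge F(NI)>0.\tag{5}$$

*Step 3: regularization.* Put

$$\delta=\epsilon/3,\qquad\tau=\delta F^\star/N,\qquad\kappa=3N/\delta .$$

From now on, $Y$ minimizes $F(Y)-\tau\log\det Y$ over the positive definite matrices (4), and $D$ is its parameter. The minimum exists because this set is bounded and $F\ge0$. Let

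$$G=-\nabla F(Y)=Y^{-1}-(Y+\tilde Q)^{-1}+Y^{-1}\tilde q\tilde q^\top Y^{-1}\succeq0 .$$

For every $Y'$ of the form (4), stationarity gives

$$\operatorname{tr}\big[(G+\tau Y^{-1})(Y'-Y)\big]=0.\tag{6}$$

For feasible $Y'$, convexity and (6) give

$$F(Y')\ge F(Y)+\tau\operatorname{tr}[Y^{-1}(Y'-Y)]\ge F(Y)-\tau N .$$

So $F(Y)\le(1+\delta)F^\star$. Next,

$$\operatorname{tr}(GY)=\sum_i\frac{\lambda_i}{1+\lambda_i}+\tilde q^\top Y^{-1}\tilde q\le F(Y).$$

Taking $Y'=I$ in (6) therefore yields

$$\operatorname{tr}Y^{-1}\le N+F(Y)/\tau\le\kappa.\tag{7}$$

Hence $\kappa^{-1}I\preceq Y\preceq NI$.

*Step 4: a Stein equation at every cut.* Fix a cut, and write $M\equiv M'$ if $M-M'$ has rank $O(n)$. For $X\succ0$, define

$$M_f(X)=(V^\top X^{-1}V)_{ff},\qquad M_p(X)=W_{pp}(X_{pp})^{-1}W_{pp}^\top .$$

Let $X$ be $Y$ or $Y+\tilde Q$. The off-diagonal blocks of $V,W,\tilde Q$ have rank $O(n)$, and $D_{pf}=0$. So $X_{fp}\equiv-V_{ff}D_{fp}W_{pp}$. By (1),

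$$\begin{aligned}(V^\top X^{-1}W^\top)_{fp}&\equiv V_{ff}^\top(X^{-1})_{fp}W_{pp}^\top\\&\equiv V_{ff}^\top(X^{-1})_{ff}V_{ff}\,D_{fp}\,M_p(X)\\&\equiv M_f(X)\,D_{fp}\,M_p(X).\end{aligned}$$

Equation (6) gives $(V^\top(G+\tau Y^{-1})W^\top)_{fp}=0$. The last term of $G$ has rank one, so

$$(1+\tau)M_f(Y)D_{fp}M_p(Y)-M_f(Y+\tilde Q)D_{fp}M_p(Y+\tilde Q)\tag{8}$$

has rank at most some $\nu=O(n)$ that does not depend on the cut.

Put $H=M_f(Y)^{1/2}D_{fp}M_p(Y)^{1/2}$ and

$$E_f=M_f(Y)^{-1/2}M_f(Y+\tilde Q)M_f(Y)^{-1/2},$$

and define $E_p$ in the same way from $M_p$. With $a=e^{-F(Y)}$, we have $Y\preceq Y+\tilde Q\preceq Y/a$. Thus the symmetric matrices $E_f$ and $E_p$ have spectra in $[a,1]$. By (8),

$$\operatorname{rank}\big(E_fH-H(1+\tau)E_p^{-1}\big)\le\nu .$$

The two coefficients have spectra in the disjoint intervals $[a,1]$ and $[1+\tau,(1+\tau)/a]$. By (7), the cross-ratio of these intervals is at most

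$$(1+\tau-a)/\tau\le1+F(Y)/\tau\le\kappa .$$

Theorem 4 in the appendix gives $\sigma_{1+\nu k}(H)\le4e^{-\pi^2k/\log(16\kappa)}\|H\|$ for all $k\ge1$.

Since $V^\top V=I$ and $W_{pp}W_{pp}^\top=I$, the spectra of $M_f(Y)$ and $M_p(Y)$ lie in $[1/N,\kappa]$. Together with (5), this gives

$$\sigma_{1+\nu k}(D_{fp})\le\eta:=4\kappa N^2e^{-\pi^2k/\log(16\kappa)}.$$

*Step 5: truncation.* Take $k=\lceil\log^2(16\kappa)\rceil$. The exponential factor is then at most $\kappa^{-5}$, so $2T\eta\le\delta/\kappa$. Theorem 5 provides a block lower triangular $D'$ of width at most $\nu k$ with $\|D'-D\|\le T\eta$. The corresponding matrix (4) satisfies

$$Y'\succeq Y-(\delta/\kappa)I\succeq(1-\delta)Y .$$

Using monotonicity and $\log(1+\lambda/s)\le s^{-1}\log(1+\lambda)$ for $0<s\le1$, we obtain

$$F(Y')\le\frac{F(Y)}{1-\delta}\le\frac{1+\delta}{1-\delta}F^\star\le(1+\epsilon)F^\star .$$

The controller $K^0+\alpha^{-1}D'\beta^{-1}$ has this cost, and its order is at most $\nu k+O(n)$. ∎

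The square of the logarithm is needed even for a time-invariant plant with full actuation and full state measurement.

**Theorem 2:** There are absolute constants $s_0,c_2,\epsilon_0>0$ with the following property. Let $A_t=0$, $B_t=C_t=I_n$, $S_t=s_0I_n$ and

$$J=\exp\Big(\tfrac12\sum_t\|x_{t+1}-x_t\|^2\Big).$$

This instance is feasible. If $0<\epsilon\le\epsilon_0$ and $T\ge1/\epsilon$, then every $\epsilon$-optimal controller has order at least $c_2n\log^2(1/\epsilon)$.

*Proof:* Let $\phi(z)=\frac12(z+\sqrt{z^2+4z})$, so that $z=\phi^2/(1+\phi)$. Let $\phi_m$ be the Fourier coefficients of $\phi(2-2\cos\theta)$, and choose $s_0=\phi_0$.

Here $Q=\Delta\otimes I_n$, where $\Delta$ is the Laplacian of the path on $T$ vertices. The matrix $X=\mathcal L(K)$ ranges over all symmetric matrices with diagonal blocks $s_0I_n$. If $K$ has order $d$, then $X$ has width at most $d+n$.

Put $\Phi=\phi(Q)$ and $F^\circ=\log\det(I+\Phi)$. Even reflection onto the cycle of length $2T$ gives

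$$\phi(\Delta)_{ij}=\sum_{m\in\mathbb Z}\big(\phi_{i-j+2mT}+\phi_{i+j-1+2mT}\big).\tag{9}$$

By Theorem 6(a), every diagonal entry is less than $s_0$. Adding a positive diagonal matrix to $\Phi$ thus gives a feasible $X$. It satisfies $Q^{1/2}X^{-1}Q^{1/2}\preceq\Phi(I+\Phi)^{-1}$. Since $F=-\log\det(I-Q^{1/2}X^{-1}Q^{1/2})$, it follows that

$$F^\star\le F^\circ\le\operatorname{tr}\Phi\le Ns_0 .$$

The eigenvalues of $\Delta$ are $2-2\cos(\pi j/T)$ for $0\le j<T$. As $\phi$ is increasing and $\phi(4)<5$, comparison with the integral gives $\operatorname{tr}\Phi\ge Ns_0-5n$.

Now let $X$ be any feasible matrix. Bound the convex function $-\log\det(I-\cdot)$ by its tangent at $\Phi(I+\Phi)^{-1}$, and use $Q(I+\Phi)=\Phi^2$. This gives

$$\begin{aligned}F-F^\circ&\ge\operatorname{tr}(\Phi X^{-1}\Phi)-\operatorname{tr}\Phi\\&=\|X^{-1/2}(X-\Phi)\|_F^2-\operatorname{tr}(X-\Phi)\\&\ge\frac{\|X-\Phi\|_*^2}{Ns_0}-5n.\end{aligned}\tag{10}$$

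The last step is Cauchy–Schwarz, with $\|X^{1/2}\|_F^2=Ns_0$.

Let $k$ be the largest even integer with $e^{-21\sqrt k}\ge\epsilon$, and let $L=\lceil e^{3\sqrt k}\rceil$. We may take $k$ large by decreasing $\epsilon_0$. Suppose that $d+n\le nk/2$.

The interval $[T/4,3T/4]$ contains at least $T/(8L)$ disjoint windows of length $2L$. In each window, take the block whose rows are the second half and whose columns are the first half in reverse order. By (9) and Theorem 6(a), this block of $\phi(\Delta)$ equals $(\phi_{i+j+1})_{0\le i,j<L}$ up to entries of size $O(T^{-2})$. The error has nuclear norm $O(L^2/T^2)\le e^{-7\sqrt k}$.

The corresponding block of $X$ has rank at most $nk/2$. By Theorem 6(b), the block of $X-\Phi$ has nuclear norm at least $ne^{-7\sqrt k}$. Different windows use disjoint rows and disjoint columns, so

$$\|X-\Phi\|_*\ge\tfrac1{16}Ne^{-10\sqrt k}.$$

By (10) and $1/T\le\epsilon\le e^{-21\sqrt k}$,

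$$\frac{F-F^\star}{Ns_0}\ge\frac{e^{-20\sqrt k}}{256s_0^2}-\frac5{Ts_0}>\epsilon$$

for large $k$. Since $F^\star\le Ns_0$, an $\epsilon$-optimal controller must have $d>n(k/2-1)$. ∎

### A. Discussion

Let $\epsilon$ be small. If $T\ge1/\epsilon$ and $nT$ is bounded by a fixed power of $1/\epsilon$, the two theorems determine the worst-case order as $\Theta(n\log^2(1/\epsilon))$. Theorem 2 also shows that no bounded order is exactly optimal at all horizons, even with time-varying controller matrices.

The proof of Theorem 1 identifies the source of the extra memory. With one determinant in the objective, as in Step 1, the equation at a cut has one term and the rank is at most $n$. Normalizing the perturbed law adds a second determinant, and with it the second term of (8). Because $\mathcal L-Q\preceq\mathcal L$, the two terms are ordered, and this forces the singular values to decay.

## IV. APPLICATION TO DISTRIBUTED CONTROL

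Distributed control is the main application in [DTTF13]. Suppose that station $i$ chooses the scalar input $u^i$ as a causal linear function of its own scalar measurement $y^i$. This is a sparsity constraint on $K$, so the problem is still convex. In this section, $F^\star$ and $\epsilon$-optimality refer to controllers that satisfy the constraint. Order still means the order of the whole map $K$, which is at most the sum of the orders of the stations.

**Theorem 3:** There is an absolute constant $c_3>0$ with the following property. For every even $T$, there are feasible time-varying instances with $n=2$, $A_t=0$ and $S_t=I$ in which every $\epsilon$-optimal controller has order greater than $T/10-2$, with

(a) three stations and $\epsilon=1/2$;

(b) two stations and $\epsilon=c_3T^{-4}$.

*Proof:* Write $T=2L$, and let $s,t$ range over $1,\dots,L$. Station $i$ measures $b_{i,s}^\top x_s$ at time $s$ and measures nothing after time $L$. Its input enters $x_{L+t}$ along $b_{i,t}$, and has no effect on earlier states. For arbitrary scalar gains $k^i_{ts}$,

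$$\mathcal L=I-E,\qquad E=\begin{pmatrix}0&H^\top\\H&0\end{pmatrix},\qquad H_{ts}=\sum_ik^i_{ts}\,b_{i,t}b_{i,s}^\top .$$

Let $H^{jl}$ be the $L\times L$ matrix of $(j,l)$ entries of the blocks $H_{ts}$, and put $a=H^{11}$. Feasibility implies $\|H\|<1$, and order $d$ implies $\operatorname{rank}H\le d+2$. Every feasible controller with $d\le T/10-2$ therefore has

$$|\operatorname{tr}a|\le L/5.\tag{11}$$

We will also use $\sum_{t\ne s}(t-s)^{-2}\le\pi^2L/3$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

*(a)* Take $Q=0$, $q=(e_1,\dots,e_1)$ and $b_{i,t}=P_tv_i$, where

$$P_t=\begin{pmatrix}1&0\\-40t&40\end{pmatrix},\qquad(v_1,v_2,v_3)=(e_1,e_2,e_1+e_2).$$

The matrices $v_iv_i^\top$ span the symmetric $2\times2$ matrices. So $H$ is attainable exactly when every $P_t^{-1}H_{ts}P_s^{-\top}$ is symmetric, which means

$$40(t-s)a_{ts}=H^{12}_{ts}-H^{21}_{ts}.\tag{12}$$

The block diagonal choice $H_{tt}=-\rho e_1e_1^\top$ satisfies (12), and it gives $F=2L/(1+\rho)$ for $0<\rho<1$. Hence $F^\star\le L$.

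For any feasible $H$, both $\|H^{12}\|_F$ and $\|H^{21}\|_F$ are at most $\sqrt L$. Cauchy–Schwarz in (12) gives

$$\sum_{t\ne s}|a_{ts}|\le\frac{2\sqrt L}{40}\sqrt{\pi^2L/3}\le L/10 .$$

Under (11), we get $q^\top\mathcal Lq=2L-2\sum_{t,s}a_{ts}\le2.6L$. Therefore

$$F\ge\frac{(q^\top q)^2}{q^\top\mathcal Lq}\ge\frac{4L}{2.6}>\frac32F^\star .$$

*(b)* Let $\eta=\eta_0/L^2$, where $\eta_0\le1$ is a small absolute constant, and let $\mu=\eta^2/1000$. Take $b_{1,t}=(1,\eta)^\top$ and $b_{2,t}=(1,-\eta)^\top$. Then

$$H_{ts}=\begin{pmatrix}a_{ts}&\eta h_{ts}\\\eta h_{ts}&\eta^2a_{ts}\end{pmatrix}$$

with $a_{ts}$ and $h_{ts}$ arbitrary. Put $g_t=\frac12(\eta t,-1)^\top$, and define

$$\Theta=\operatorname{diag}(g_1,\dots,g_L,g_1,\dots,g_L),\qquad Q=\Theta\Theta^\top,\qquad q=\sqrt\mu\,(e_1,\dots,e_1).$$

The determinant part of (2) is $F_Q=-\log\det(I-\Theta^\top\mathcal L^{-1}\Theta)$. Let $F_0$ be its value at $H=0$. Since $\|g_t\|^2\le1/2$, we have $F_0\le2L\log2$.

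We use the identity

$$\mathcal L^{-1}=I+E+E\mathcal L^{-1}E.\tag{13}$$

The matrix $\Theta^\top\Theta$ is diagonal, $\Theta^\top E\Theta$ has zero diagonal, and feasibility gives $\mathcal L\preceq2I$. The tangent bound for $-\log\det(I-\cdot)$ at $\Theta^\top\Theta$ therefore yields

$$\begin{aligned}F_Q-F_0\ge\tfrac12\|E\Theta\|_F^2&\ge\frac{\eta^2}8\sum_{t,s}\big[(ta_{ts}-h_{ts})^2+(sa_{ts}-h_{ts})^2\big]\\&\ge\frac{\eta^2}{16}\sum_{t,s}(t-s)^2a_{ts}^2 .\end{aligned}$$

By (13), the remaining part of (2) is at least $q^\top\mathcal L^{-1}q\ge\mu(2L+2\sum_{t,s}a_{ts})$. Minimize the sum of the two bounds over each off-diagonal $a_{ts}$. Under (11), this gives

$$F\ge F_0+\mu L\Big(2-\frac25-\frac{16\pi^2\mu}{3\eta^2}\Big)\ge F_0+1.54\,\mu L.\tag{14}$$

To bound $F^\star$, take $a_{tt}=-1/2$, $h_{tt}=-t/2$, and all other entries zero. The problem splits into $L$ blocks, each involving $(x_t,x_{L+t})$. In each block,

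$$H_{tt}=-\tfrac12e_1e_1^\top+O(\eta_0),\qquad g_t=-\tfrac12e_2+O(\eta_0).$$

For small $\eta_0$ the block is feasible, and its $q$-term is $\mu(4/3+O(\eta_0))$.

Moreover, $H_{tt}g_t=-\frac14\eta^2(t^2-1)e_2$. Within the block, $\Theta^\top E\Theta$ is thus off-diagonal of size $O(\eta^2L^2)$, and $\Theta^\top E\mathcal L^{-1}E\Theta=O(\eta^4L^4)$. The off-diagonal term has no first-order effect on the determinant. By Taylor's theorem, the block contributes $O(\eta^4L^4)=O(\eta_0^2\mu)$ to $F_Q-F_0$.

For small enough $\eta_0$, we conclude that $F^\star\le F_0+1.4\mu L\le2L$. By (14), every controller satisfying (11) has relative excess cost at least $0.07\mu$. This is a positive absolute constant times $T^{-4}$. ∎

## V. ALGORITHMS AND COMPUTATION

The controller in Theorem 1 comes from three convex programs, each with $O(n^2T^2)$ variables. The first gives $F^\star$, the second gives $K^0$, and the third is the regularized problem of Step 3. One sweep of truncated singular value decompositions then reduces the order. These computations are done offline. Our bounds count the states carried between time steps, and do not count the precomputed controller matrices.

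## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

The perturbation that makes feedback design convex removes the classical guarantee of a low-order optimal controller. For fixed $n$ and inverse polynomial accuracy, a single controller still needs only $O(\log^2T)$ states, and this order is attained. Two stations can require $\Omega(T)$ states at such accuracy, which is the same order as storing every measurement.

### B. Future Work

- Our bounds for one controller do not match when $\epsilon$ is fixed and $T$ grows.
- We do not know whether two stations can need linear memory at constant accuracy.
- The instances in Theorem 3 are time-varying and have $q\ne0$. The memory needed for time-invariant plants, or for nested information patterns such as those of [LL13], is open.

## VII. APPENDIX

The first result combines Theorem 2.1 of [BT17] with that paper's bound on the Zolotarev numbers of two intervals.

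**Theorem 4 (Beckermann and Townsend):** Let $M$ and $M'$ be symmetric matrices with spectra in $[a,b]$ and $[c,d]$, where $a<b<c<d$. Define the cross-ratio $\gamma=\frac{(c-a)(d-b)}{(c-b)(d-a)}$. If $MH-HM'$ has rank at most $\nu$, then for all $k\ge1$,

$$\sigma_{1+\nu k}(H)\le4e^{-\pi^2k/\log(16\gamma)}\|H\| .$$

The next result is a form of sequential model reduction for time-varying systems; see [DV98] for the general theory.

**Theorem 5:** Let $D$ be block lower triangular, with $\sigma_{r+1}(D_{fp})\le\eta$ at every cut. Then there is a block lower triangular $D'$ of width at most $r$ with $\|D'-D\|\le T\eta$.

*Proof:* Visit the cuts in order. At each cut, replace the current block $D_{fp}$ by its singular value decomposition truncated to rank $r$. The new block equals both $PD_{fp}$ and $D_{fp}P'$, for orthogonal projectors $P$ and $P'$.

This multiplies the block of each earlier cut on the left by $I\oplus P$. It multiplies the block of each later cut on the right by $P'\oplus I$. Hence no singular value at any cut increases. Each step therefore changes the matrix by at most $\eta$ and preserves the rank bounds already obtained. ∎

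**Theorem 6:** The coefficients $\phi_m$ in the proof of Theorem 2 have the following properties.

(a) For $m\ne0$, $\phi_m<0$ and $|\phi_m|=O(m^{-2})$.

(b) Let $k$ be a sufficiently large even integer, $L=\lceil e^{3\sqrt k}\rceil$ and $\mathcal H=(-\phi_{i+j+1})_{0\le i,j<L}$. For every $n$, each matrix of rank at most $nk/2$ has nuclear distance at least $2ne^{-7\sqrt k}$ from $\mathcal H\otimes I_n$.

*Proof:* The Stieltjes transform of the semicircle law gives

$$\phi(z)=z+1-\frac1{2\pi}\int_0^4\frac{\sqrt{s(4-s)}}{z+s}\,ds .$$

Write $s=r+1/r-2$ with $0<r<1$. The Fourier coefficients of $(2+s-2\cos\theta)^{-1}$ are $r^{|m|}/\sqrt{s(s+4)}$. So for $m\ge1$,

$$-\phi_{\pm m}=\mathbf 1_{\{m=1\}}+\int_{3-2\sqrt2}^1r^{m-1}w(r)\,dr,\qquad w(r)=\frac{1-r^2}{2\pi r}\sqrt{\frac{4-s}{4+s}} .$$

Since $0<w(r)=O(1-r)$ inside the interval, (a) follows.

For (b), note that $w(r)\ge(1-r)/4$ on $[1/2,1]$. Substitute $r=\tanh y$, so that $1-r\ge e^{-2y}$. Put $v_y=\sqrt{1-r^2}\,(1,r,\dots,r^{L-1})^\top$ and $h=k^{-1/2}$. Keeping only the range $1\le y\le1+\sqrt k$ gives

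$$\mathcal H\succeq\tfrac14e^{-2-2\sqrt k}\int_1^{1+h}\sum_{j=0}^{k-1}v_{y+jh}v_{y+jh}^\top\,dy.\tag{15}$$

If $L$ were infinite, the $k$ vectors in the sum would have Gram matrix $(\operatorname{sech}((i-j)h))_{i,j}$. By Poisson summation, the symbol of this Toeplitz matrix at $|\theta|\le\pi$ is

$$\frac\pi h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi l)}{2h}\ge\frac\pi he^{-\pi^2/(2h)}\ge\frac\pi he^{-5\sqrt k}.$$

Truncation to length $L$ changes each entry by at most

$$(1-e^{-2-2\sqrt k})^{2L}\le\exp(-2e^{\sqrt k-2}).$$

For large $k$, the integrand in (15) therefore has $k$ eigenvalues that are at least $e^{-5\sqrt k}/h$.

For $M\succeq0$, the nuclear distance to matrices of rank at most $nk/2$ is the sum of all but the $nk/2$ largest eigenvalues. This equals the minimum of $\operatorname{tr}(PM)$ over orthogonal projectors $P$ of corank $nk/2$, so it is monotone, concave and homogeneous in $M$. Applying it to (15), tensored with $I_n$, gives the lower bound

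$$\tfrac14e^{-2-2\sqrt k}\cdot\frac{nk}2\,e^{-5\sqrt k}\ge2ne^{-7\sqrt k}$$

for large $k$. ∎
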